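# Certifying almost all quantum states with a single untrusted device

Claude

*Autonomous unpublished manuscript*

## Abstract

Known protocols for certifying a generic $n$-qubit state trust the measuring apparatus or use several isolated devices. We prove that a classical verifier can certify almost all states held by one untrusted device, provided that its memory is bounded and it cannot foresee the verifier's questions. The guarantee is that a fixed, target-independent channel recovers the target, or its flagged complex conjugate, from the memory.

If the device has at most $(2-\gamma)n$ qubits, for a constant $\gamma>0$, and $2^{o(n)}$ classical bits, a constant number of rounds of single-qubit Pauli measurements suffices at constant accuracy. The verifier needs one product-basis amplitude per round. This test can be fooled with $O(n)$ qubits. With scrambling measurements, such as random Clifford bases, any memory of $2^{o(n)}$ qubits is tolerated, and the cross-entropy benchmark lower-bounds the recoverable fidelity up to an exponentially small additive error. Applications include a polynomial-time verifier for random phase states against polynomial memory, and a test that counts a device's qubits.

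## 1 Introduction

Certification asks whether a laboratory has produced a prescribed $n$-qubit state $\psi$. Huang, Preskill, and Soleimanifar [HPS24] showed that polynomially many single-qubit measurements answer this question for almost every $\psi$. Later work reached every pure target [GHO25], and a constant number of copies for almost every target [CLS26, DLH+].

These results assume that the requested measurements are really performed. In a quantum processor, however, the machine under test also does the measuring, and its user sees only classical instructions and replies. Bell tests remove this trust by splitting the machine into isolated parts. Cryptographic tests remove it under hardness assumptions, for special families of states.

We ask: *can a classical user certify a generic state inside a single device, with no trusted measurement and no computational assumption?*

Some restriction is needed, since a device that stores all the amplitudes can imitate any measurement. A bound on memory is the natural one. Kretschmer et al. [K+25] proved that a small *classical* memory cannot score well on the cross-entropy benchmark (XEB) when a random Clifford basis is announced after the memory has been loaded. A successful device therefore stored something quantum. We prove that it stored the target state, up to a fixed encoding and complex conjugation.

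## 2 Our main results

Let $d=2^n$. In each round the device loads its memory with a state $\rho$. The verifier then announces a random orthonormal basis $\{v_{\theta,x}\}_{x\in\{0,1\}^n}$, labelled by $\theta$, and the device replies with a string $x$. We make three assumptions.

1. When $\theta$ is announced, the memory $\mathcal H$ has at most $m$ bits and qubits in total. We always take $m\ge n$.
2. The label $\theta$ is independent of everything that came before.
3. The reply comes from a POVM $\{M^\theta_x\}_x$ on $\mathcal H$. This family, called the *readout*, is arbitrary but does not depend on $\psi$.

The state $\rho$ may depend in any way on $\psi$ and on earlier rounds. The readout may use unlimited time and workspace. It may also execute a program held in memory, so target-dependent strategies are covered whenever their description fits there.

The expected score of a round is
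$$\mathrm{XEB}(\rho)=\mathbb E_\theta\sum_x \operatorname{Tr}(M^\theta_x\rho)\;d\,|\langle v_{\theta,x}|\psi\rangle|^2-1 .$$

No such test can detect a fixed encoding of the state. Nor can it distinguish $\psi$ from its complex conjugate $\bar\psi$, which the device could measure in the conjugate basis. We therefore define an *extraction map* to be a pair of completely positive maps $\mathcal E_0,\mathcal E_1$ from $\mathcal H$ to $n$ qubits whose sum preserves trace. Its fidelity is
$$F(\rho)=\langle\psi|\mathcal E_0(\rho)|\psi\rangle+\langle\bar\psi|\mathcal E_1(\rho)|\bar\psi\rangle .$$
Our extraction maps depend on the readout and the ensemble of bases, but never on $\psi$ or $\rho$. We do not show that they are computationally efficient.

In the *Pauli test*, each qubit is assigned an independent, uniformly random basis $X$, $Y$, or $Z$. Define the convex, nondecreasing function
$$\varphi(s)=\begin{cases}0,& s\le 1/3,\\ s^2(3s-1)^2/4,& 1/3\le s\le 1,\\ 5s-4,& s\ge 1.\end{cases}$$
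It satisfies $\varphi(1-\epsilon)\ge 1-5\epsilon$.

**Theorem 1 (Untrusted single-qubit measurements).** *For every $\gamma\in(0,1]$ there is $c>0$ with the following property. Fix any readout for the Pauli test on a memory of $q\le(2-\gamma)n$ qubits and additional classical bits, with total size $m\le 2^{cn}$. There is an extraction map such that, for all but a $2^{-\Omega(n)}$ Haar fraction of targets $\psi$, every memory state satisfies*
$$F(\rho)\ge\varphi(\mathrm{XEB}(\rho))-2^{-\Omega(n)}. \tag{1}$$
*For these targets, fixed $\epsilon\in(0,1)$, and large $n$, Protocol 1 uses $O(\epsilon^{-2}\log(1/\delta))$ rounds and has two guarantees.*

- *A device that correctly measures states of fidelity at least $1-\epsilon/20$ is certified with probability at least $1-\delta$.*
- *With the untrusted readout, the probability of being certified while the average of $F$ over the rounds is below $1-\epsilon$ is at most $\delta$.*

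The quantum memory bound says that the device has no room for a second copy. Some linear bound is necessary for this test.

**Theorem 2 (Limit of the Pauli test).** *For every $\epsilon>0$ there is $C$ such that, for large $n$, some device with $Cn$ qubits has $\mathbb E_\psi\mathrm{XEB}\ge1-\epsilon$ in the Pauli test, although every extraction map has $\mathbb E_\psi F\le\epsilon$. Here $\psi$ is Haar random.*

Scrambling the basis removes this limitation. Let $v=v_{\theta,x}$ with $x$ uniform. We consider ensembles for which the law of $vv^\dagger$ is invariant under conjugation by each Pauli operator. Then
$$\nu(Q)=\mathbb E\,\langle v|Q|v\rangle^2/d$$
is a probability distribution on the $d^2$ Pauli operators. We call the ensemble *$\kappa$-scrambling* if $\sum_Q|\nu(Q)-d^{-2}|\le\kappa\le1$. Random Clifford bases have $\kappa=O(2^{-n})$.

We call a random target *$m$-generic* if it is drawn from one of the following:

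- the Haar measure;
- the phase states $d^{-1/2}\sum_x(-1)^{f(x)}|x\rangle$, with $4m$-wise independent uniform bits $f(x)$;
- an ensemble for which $\mathbb E(\psi\psi^\dagger)^{\otimes 2m}$ is within $d^{-2m}$ of its Haar value in trace norm.

**Theorem 3 (Large quantum memory).** *Fix a $\kappa$-scrambling ensemble and any readout on at most $m$ qubits. There is an extraction map such that, with probability at least $1-2^{-m}$ over an $m$-generic target, every memory state satisfies*
$$F(\rho)\ge \mathrm{XEB}(\rho)-\Delta,\qquad \Delta:=500\,m\,\kappa^{1/12}. \tag{2}$$

For Clifford bases, $\Delta$ is exponentially small even when $m=2^{n/13}$. The bound is also informative at low scores: a score of $0.01$ certifies fidelity $0.01-\Delta$.

## 3 Certification procedure

> **Protocol 1: Certifying the memory of an untrusted device**
>
> **Input:** An ensemble of bases, access to the amplitudes $\langle v_{\theta,x}|\psi\rangle$, an accuracy $\alpha\in(0,1]$, and a failure probability $\delta$.
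>
> **Goal:** Lower-bound the average of $F$ over the rounds.
>
> **Procedure:**
> 1. Let the device load its memory.
> 2. Draw $\theta$, announce it, and receive $x$.
> 3. Compute $\omega=d|\langle v_{\theta,x}|\psi\rangle|^2-1$.
> 4. Repeat for $T=\lceil960\,\alpha^{-2}\ln(1/\delta)\rceil$ rounds. With $\lambda=\alpha/480$, set
> $$\hat\omega=\frac1{\lambda T}\sum_{t=1}^T\ln(1+\lambda\omega_t).$$
> 5. In the Pauli test, take $\alpha=\epsilon/40$ and output Certified exactly when $\hat\omega\ge1-\epsilon/10$. For scrambling bases, report the lower bound $\hat\omega-\alpha-\Delta$.

The logarithm prevents a device from profiting from rare, very large scores. Averages over rounds refer to the memory states $\rho_t$ conditioned on the transcript before round $t$.

### 3.1 Overview of the analysis

The score and the fidelity are both quadratic in $\psi$. Replace $\sqrt d\,\psi$ by a Gaussian vector. Polynomials in this vector can be viewed as states of bosons, and for a small memory only states with few bosons matter.

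In this picture, the score counts the bosons whose outcome in the basis $\theta$ the device predicts. The fidelity counts the bosons with which the extracted register is maximally entangled. Certification thus becomes a comparison between prediction and entanglement.

For the Pauli test, we build the extraction map from the readouts for two complementary bases. This works when both readouts address the same boson. A device with at most $(2-\gamma)n$ qubits cannot be strongly entangled with two bosons, which is enough for the argument.

A larger device may keep many copies and choose one after seeing $\theta$. For scrambling bases we prove that, for every bipartite state, the prediction probability exceeds the best entanglement fidelity by at most $5\kappa^{1/12}$. This comparison loses no constant factor, so it can be summed over all the bosons.

## 4 Applications

The following corollaries of Theorem 3 are proved in Appendix F.

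### 4.1 A polynomial-time verifier

Theorem 1 needs one amplitude in a product basis per round, which is stronger access than the computational-basis queries of [HPS24]. For phase states, computational-basis queries suffice.

**Corollary 4.** *Let $0<\epsilon\le1$ and $n\le m\le\epsilon\,2^{n/12}/600$. There are ensembles of phase states and stabilizer bases for which the verifier runs in time $\mathrm{poly}(n,m,1/\epsilon,\log(1/\delta))$ and uses $O(\epsilon^{-2}\log(1/\delta))$ rounds. Fix a readout on $m$ qubits. Outside a set of targets of probability $2^{1-m}$, each of the following holds with probability at least $1-\delta$.*

- *With that readout, the average of $F$ is at least $\hat\omega-2\epsilon$.*
- *For a device that measures correctly, $\hat\omega$ is at least its average fidelity minus $2\epsilon$.*

*An honest device can prepare the target from streamed classical instructions, using $\mathrm{poly}(n)$ qubits and $m\cdot\mathrm{poly}(n)$ gates.*

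These targets are real, so there is no conjugation ambiguity.

### 4.2 Benchmarking with random circuits

The usual justification of XEB as a fidelity estimate relies on a noise model. For sufficiently long circuits, a memory bound gives a one-sided guarantee without one.

**Corollary 5.** *Let $n$ be even and large, and let $n\le m\le2^{n/13}$. Take independent brickwork circuits $U_1,U_2$ with Haar-random gates and suitable depths $O(nm\,\mathrm{polylog}\,m)$ and $O(n)$. Let $\psi=U_1|0^n\rangle$, and announce $U_2$ after the $m$-qubit memory is loaded. For any readout, with probability at least $1-2^{-m}$ over $U_1$, the linear XEB of $U_2U_1$, averaged over $U_2$, is at most $F(\rho)+2^{-\Omega(n)}$ for every $\rho$.*

### 4.3 Counting qubits

**Corollary 6.** *In Theorem 3, suppose only $q\le n$ of the $m$ memory cells are qubits and the others are classical. With probability at least $1-2^{1-m}$ over the target, every memory state satisfies*
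$$\mathrm{XEB}(\rho)\le2^{q-n}+2\Delta .$$

Up to the error $2\Delta$, each missing qubit halves the largest possible score, and exponentially many classical bits do not compensate. In particular, the verifier of Corollary 4 certifies $n$ qubits of quantum memory once the score is sufficiently above $1/2$.

## 5 Outlook

**Efficient extraction.** The map in Theorem 3 comes from a semidefinite program. Can it be implemented with polynomially many calls to the readout?

**Interaction.** The attack in Theorem 2 sees the whole basis before choosing a copy. Does announcing single-qubit bases one at a time, in random order, make the Pauli test sound against polynomial quantum memory?

**Sharper bounds.** Our constants and exponents are too weak for present experiments. Classical spoofing of the Clifford test needs $2^{n-o(n)}$ bits [K+25]. Does Theorem 3 extend to quantum memories of nearly that size?

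# Appendices

## A Related work

The protocols of [HPS24, GHO25, CLSW26, CLS26, DLH+] trust their measurements. Theorem 1 matches the copy complexity and constant robustness of [CLS26], with a memory bound in place of that trust and a conclusion up to extraction. Generic states can also be self-tested with polynomially many samples, using isolated parties and auxiliary Bell pairs [LHD+26]. The conjugation ambiguity is familiar from self-testing [MM11].

The closest earlier work is [K+25], which introduced the two-stage cross-entropy game used here and proved classical memory lower bounds for it. For purely classical devices, its bound is stronger than Corollary 6. XEB has also been studied for devices limited in their oracle queries [Kre21, BEM26].

Single-device self-tests are known under computational assumptions [MV21], and when the Hilbert space dimension is that of the honest device [TKV+18, NMKG24]. Malavolta and Mour [MM25] use memory bounds for unconditional proofs of quantumness and claw-state generation, and sketch verification of BQP. Cryptographic proofs of quantum memory are studied in [HMOY25]. Our extraction guarantee is in the spirit of classical proofs of quantum knowledge [VZ21].

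Several of our tools are known.

- Lemma 9(a) is a form of the noncommutative Khintchine inequality for second-order chaos [HP93]. We include a proof.
- The boson picture and the use of high moments resemble compressed oracles [Zha19] and the treatment of quantum advice in [Liu23].
- Recovery from two complementary bases appears in [RB08].
- Lemma 15 is a monogamy bound in the spirit of [TFKW13].
- Berta, Coles, and Wehner [BCW14] relate prediction to entanglement exactly for 2-designs and pretty-good strategies. Proposition 17 compares *optimal* strategies, which is what we need.
- The estimator in Protocol 1 is a betting martingale [WR24].

## B Preliminaries

### B.1 Operators and extraction maps

Write an operator on $\mathbb C^d\otimes\mathcal H$ as $R=\sum_{ij}|i\rangle\langle j|\otimes R_{ij}$. The symbols $\operatorname{Tr}_1R$ and $R^{\mathsf T}$ denote the trace and transpose on the first factor only. For Hermitian $R$ and $g\in\mathbb C^d$, define
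$$W_R(g)=\sum_{ij}\bar g_ig_jR_{ij}-\operatorname{Tr}_1R,\qquad \|R\|_{\rm col}=\Big\|\sum_{ij}R_{ij}^\dagger R_{ij}\Big\|^{1/2}=\|\operatorname{Tr}_1R^2\|^{1/2}.$$
The norm $\|\cdot\|_{\rm col}$ is invariant under $\mathsf T$. Put $\|R\|_*=\max\{\|R\|,\|R^{\mathsf T}\|,\|R\|_{\rm col}\}$.

Let $\mathcal K=\mathbb C^d\oplus\mathbb C^d$ and $\tilde R=R^{\mathsf T}\oplus R$. The readout enters through
$$\Pi^\theta=\sum_xv_{\theta,x}v_{\theta,x}^\dagger\otimes M_x^\theta,\qquad \Pi=\mathbb E_\theta\Pi^\theta .$$
We have $0\preceq\tilde\Pi^\theta\preceq I$, $\operatorname{Tr}_1\Pi=I$, and $\mathrm{XEB}(\rho)=\operatorname{Tr}[\rho\,W_\Pi(\sqrt d\psi)]$.

The maps $A\mapsto\operatorname{Tr}(A)I\pm A^{\mathsf T}$ and $A\mapsto d\operatorname{Tr}(A)I-A$ are completely positive. Hence, for $X\succeq0$,
$$\|X^{\mathsf T}\|\le\|\operatorname{Tr}_1X\|,\qquad\|X\|\le d\,\|\operatorname{Tr}_1X\|. \tag{3}$$

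**Lemma 7.** *Let $J=J_0\oplus J_1\succeq0$ on $\mathcal K\otimes\mathcal H$ satisfy $\operatorname{Tr}_{\mathcal K}J\preceq I/d$. Then $\|J_a^{\mathsf T}\|\le1/d$ and $\|J_a\|_{\rm col}\le d^{-1/2}$. Moreover, some extraction map satisfies, for all $\psi$ and $\rho$,*
$$F(\rho)\ge d\operatorname{Tr}[(J_0^{\mathsf T}+J_1)(\psi\psi^\dagger\otimes\rho)].$$

*Proof.* The first bound follows from (3). That equation also gives $J_a\preceq I$, so $\operatorname{Tr}_1J_a^2\preceq\operatorname{Tr}_1J_a\preceq I/d$.

Define the adjoint maps by $\mathcal E_a^*(A)=d\operatorname{Tr}_1[J_a(A^{\mathsf T}\otimes I)]$. Their Choi matrices are $dJ_a\succeq0$, and $\mathcal E_0^*(I)+\mathcal E_1^*(I)\preceq I$. Their fidelity equals the stated expression. Completing them to a trace-preserving pair can only increase it. ∎

### B.2 Quadratic forms in a random state

Let $g$ be a standard complex Gaussian vector, so that $\mathbb E\,gg^\dagger=I$. The Hermite expansion identifies square-integrable functions of $g$ with the bosonic Fock space over $\mathcal K$. Polynomials in $g,\bar g$ of degree at most $N$ become states with at most $N$ particles. Multiplication becomes
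$$g_i=a_i^\dagger+b_i,\qquad\bar g_i=a_i+b_i^\dagger,$$
where $a_i$ and $b_i$ annihilate particles in the two summands of $\mathcal K$.

For a polynomial $X(g)$ whose values are Hermitian operators on $\mathcal H$, let $[X]_N$ be multiplication by $X$, compressed to at most $N$ particles. If $X$ has degree $k$, then applying it $p$ times to a constant vector never exceeds degree $kp$. Summing over a basis of $\mathcal H$ gives
$$\mathbb E\operatorname{Tr}X(g)^{2p}\le\dim\mathcal H\cdot\|[X]_{kp}\|^{2p}. \tag{4}$$

For an operator $A$ on $\mathcal K\otimes\mathcal H$, let $A_j$ act on particle $j$ and on $\mathcal H$, and put $S(A)=\sum_jA_j$.

**Lemma 8.** *On at most $N$ particles, $\|[W_R]_N-S(\tilde R)\|\le N\|R\|_{\rm col}$.*

*Proof.* Normal ordering gives
$$W_R=\sum_{ij}(a_j^\dagger a_i+b_i^\dagger b_j)R_{ij}+C+C^\dagger,\qquad C=\sum_{ij}b_i^\dagger a_j^\dagger R_{ij}.$$
The first sum is $S(\tilde R)$.

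Consider the sector with $n_a$ and $n_b$ particles of the two kinds. There $C$ maps $\xi$ to $\sum_{ij}|j\rangle|i\rangle\otimes R_{ij}\xi$, symmetrizes, and multiplies by $\sqrt{(n_a+1)(n_b+1)}$. The first step has norm $\|R\|_{\rm col}$. The last factor is at most $N/2$ when the output has at most $N$ particles. ∎

**Lemma 9.** *Let $\dim\mathcal H\le2^m$, let $R$ be Hermitian, and let $\psi$ be $m$-generic. Each statement holds with probability at least $1-2^{-m}$.*

*(a) $\|W_R(\sqrt d\psi)\|\le26\,m\|R\|_*$.*

*(b) If $R\preceq\eta I$, $R^{\mathsf T}\preceq\eta I$, and $\|R\|_{\rm col}\le\eta$, then $W_R(\sqrt d\psi)\preceq80\,m\eta I$.*

*Proof.* (a) Lemma 8 and (4) give $\mathbb E\operatorname{Tr}W_R(g)^{2m}\le2^m(4m\|R\|_*)^{2m}$. We transfer this bound to each ensemble.

For the Haar state $\psi=g/\|g\|$, we have $W_R(\sqrt d\psi)=\mathbb E[W_R(g)\mid\psi]$. Jensen's inequality therefore gives the same bound.

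For the signs $s_i=\operatorname{sign}\operatorname{Re}g_i$, we have $W_R(s)=\pi\,\mathbb E[W_R(g)\mid s]$. The bound holds with $4\pi$ in place of $4$. The trace has degree $4m$ in $s$, so $4m$-wise independence suffices.

For the third ensemble, write $W_R(\sqrt d\psi)=\langle\psi|dR-I\otimes\operatorname{Tr}_1R|\psi\rangle$. The trace of its $2m$-th power is the expectation in $\psi^{\otimes2m}$ of an operator of norm at most $2^m(2d\|R\|)^{2m}$. The moment therefore exceeds its Haar value by at most $2^m(2\|R\|)^{2m}$.

In all cases the moment is at most $2^m(13m\|R\|_*)^{2m}$. Markov's inequality proves (a).

(b) Take the positive parts $D_1=(-R-\eta I)_+$ and $D_2=(-R^{\mathsf T}-\eta I)_+$. Since $(t-\eta)_+\le t^2/(4\eta)$, we have $\operatorname{Tr}_1D_i\preceq\eta I/4$. By (3), $\|D_i^{\mathsf T}\|\le\eta/4$. Since $(t-\eta)_+^2\le t^2$, we also have $\|D_i\|_{\rm col}\le\eta$.

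Both $R+D_1$ and $R^{\mathsf T}+D_2$ have norm at most $\eta$. Thus $R'=R+D_1+D_2^{\mathsf T}$ satisfies $\|R'\|_*\le3\eta$. The forms $g^\dagger D_1g$ and $g^\dagger D_2^{\mathsf T}g$ are positive, so $W_R\preceq W_{R'}+\eta I/2$. Apply (a) to $R'$. ∎

## C Performance guarantees of the certification protocol

**Proposition 10.** *Let $s_t=\mathrm{XEB}(\rho_t)$ and $\bar s=T^{-1}\sum_ts_t$. Every device satisfies $\Pr[\hat\omega>\bar s+\alpha]\le\delta$. If $\mathbb E[\omega_t^2\mid\text{past}]\le60$ in every round, then also $\Pr[\hat\omega<\bar s-\alpha]\le\delta$.*

*Proof.* Since $\omega_t\ge-1$ and $\mathbb E[\omega_t\mid\text{past}]=s_t$, the product $\prod_t(1+\lambda\omega_t)e^{-\lambda s_t}$ is a nonnegative supermartingale. Markov's inequality bounds the first probability by $e^{-\lambda\alpha T}$.

For the second claim, use $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$. It shows that $\prod_t(1+\lambda\omega_t)^{-1}e^{\lambda s_t-120\lambda^2}$ is a nonnegative supermartingale. Since $120\lambda=\alpha/4$, the second probability is at most $e^{-\lambda\alpha T/2}\le\delta$. ∎

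The *ideal readout* has $\mathcal H=\mathbb C^d$ and $M_x^\theta=v_{\theta,x}v_{\theta,x}^\dagger$.

**Proposition 11.** *Suppose the ideal readout has $\|\Pi\|_{\rm col}\le\eta$, where $\eta\ge d^{-1/2}$. With probability at least $1-2^{-m}$ over an $m$-generic target, all $\rho$ satisfy*
$$\mathrm{XEB}(\rho)\ge\langle\psi|\rho|\psi\rangle-161\,m\eta.$$

*Proof.* Let $R=\mathrm{SWAP}/d-\Pi$. Then $R\preceq I/d$ and $\|R\|_{\rm col}\le2\eta$. The partial transpose of $\mathrm{SWAP}/d$ projects onto the maximally entangled vector. Each $(\Pi^\theta)^{\mathsf T}$ is a projector fixing that vector, so $R^{\mathsf T}\preceq0$. Apply Lemma 9(b) to
$$W_R(\sqrt d\psi)=\psi\psi^\dagger-I/d-W_\Pi(\sqrt d\psi).\qquad ∎$$

## D Single-qubit measurements

In this appendix $\theta$ is uniform in $\{X,Y,Z\}^n$. Choose each $\theta_i'$ independently and uniformly among the two bases different from $\theta_i$. Define the Hermitian contraction
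$$K=\mathbb E\,\tilde\Pi^\theta\tilde\Pi^{\theta'} .$$

### D.1 One particle

**Lemma 12.** *For every readout and every integer $r\ge1$,*
$$K\succeq\tfrac12(3\tilde\Pi^2-\tilde\Pi), \tag{5}$$
$$\operatorname{Tr}_{\mathcal K}K^2\preceq\frac{1+3^{-n}}dI,\qquad \operatorname{Tr}_{\mathcal K}\tilde\Pi^{2r}\preceq\frac{(1+3\cdot9^{-r})^n+(3(4/9)^r)^n}dI. \tag{6}$$

*Proof.* The transition $\theta\to\theta'$ is symmetric, and its eigenvalues are powers of $-1/2$. Expand $\tilde\Pi^\theta=\sum_ff(\theta)H_f$ in a real orthonormal eigenbasis with eigenvalues $\lambda_f$. The coefficients are Hermitian, and the constant function has coefficient $\tilde\Pi$. Therefore
$$K=\sum_f\lambda_fH_f^2\succeq\tilde\Pi^2-\tfrac12\big(\mathbb E(\tilde\Pi^\theta)^2-\tilde\Pi^2\big).$$
Now $(\tilde\Pi^\theta)^2\preceq\tilde\Pi^\theta$ gives (5).

For (6), let $\Sigma=(-I)\oplus I$. The $2d^2$ operators $\tilde Q\Sigma^a$, with $Q$ a Pauli operator and $a\in\{0,1\}$, are orthogonal in the trace inner product. Give $\tilde Q\Sigma^a$ the label
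$$(Q,\ |Q|+a\bmod2)\in\mathbb Z_2^{2n}\times\mathbb Z_2,$$
where $|Q|$ is the weight. Up to a phase, multiplication adds labels. Indeed, $\tilde P\tilde Q$ acquires a factor $\Sigma$ exactly when $P$ and $Q$ anticommute, which is exactly when $|P|+|Q|-|PQ|$ is odd.

Suppose $A=\mathbb E[U\otimes B]$, where $U$ is one of these operators with label distribution $\pi$, and $\|B\|\le1$. Orthogonality and Parseval's identity give
$$\operatorname{Tr}_{\mathcal K}A^\dagger A\preceq2d\sum_U\pi(U)^2I=\frac1d\sum_\chi\hat\pi(\chi)^2I. \tag{7}$$
The characters are $\chi_{P,e}(Q,w)=(-1)^{[P,Q]+ew}$, where $[P,Q]\in\{0,1\}$ records anticommutation.

For uniform $u\in\{0,1\}^n$ and $\theta^u=\bigotimes_i\theta_i^{u_i}$, we have
$$\tilde\Pi^\theta=\mathbb E_u\,\widetilde{\theta^u}\otimes\sum_x(-1)^{u\cdot x}M_x^\theta .$$
Thus (7) applies to $\tilde\Pi^r$ and to $K$. The Fourier coefficients are products over qubits of the following factors.

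| | $e=0,\ P_i=I$ | $e=0,\ P_i\ne I$ | $e=1,\ P_i=I$ | $e=1,\ P_i\ne I$ |
|---|---|---|---|---|
| $\tilde\Pi^r$ | $1$ | $3^{-r}$ | $0$ | $(2/3)^r$ |
| $K$ | $1$ | $0$ | $0$ | $1/3$ |

Summing the squares proves (6). ∎

### D.2 The second moment of the score

**Lemma 13.** *For large $n$ and all but a $2^{-\Omega(n)}$ Haar fraction of targets, the ideal readout has $\mathbb E\,\omega^2\le60$ on every state.*

*Proof.* Write $v=v_{\theta,x}$, and let $\Lambda(g)=\mathbb E_\theta\sum_x|\langle v|g\rangle|^4vv^\dagger$. Then $\mathbb E(\omega+1)^2=\operatorname{Tr}[\rho\Lambda(\sqrt d\psi)]$.

Multiplication by $\langle v|g\rangle$ is $a^\dagger+b$, for the two modes in the range of $P_v=\bar v\bar v^\dagger\oplus vv^\dagger$. Let $N_v$ count the particles in these modes. By Cauchy–Schwarz,
$$\|(a^\dagger+b)^2\xi\|^2\le4\big(\|a^{\dagger2}\xi\|^2+2\|a^\dagger b\xi\|^2+\|b^2\xi\|^2\big)=4\langle\xi|(N_v+1)(N_v+2)|\xi\rangle .$$
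For integers $k$, we have $4(k+1)(k+2)\le24+12k(k-1)$. Since $N_v(N_v-1)=\sum_{i\ne j}(P_v)_i(P_v)_j$,
$$\|[\Lambda]_N\|\le24+12N^2\Big\|\mathbb E_\theta\sum_xP_v\otimes P_v\otimes vv^\dagger\Big\|.$$

The last operator has four diagonal blocks. Each is the $n$-th tensor power of one third of a sum of six rank-one projectors. The Gram matrix of the six vectors has absolute row sums $1+4\cdot2^{-3/2}$. The norm is therefore at most $((1+\sqrt2)/3)^n$.

Hence $\|[\Lambda]_{4n}\|\le25$ for large $n$. By (4) with $p=n$, we have $\|\Lambda(g)\|\le50$ except with probability $2^{-n}$. Chebyshev's inequality gives
$$\Pr\big[\,|\,\|g\|^2/d-1|>d^{-1/4}\big]\le d^{-1/2}. \tag{8}$$
Normalize $g$ and use $\omega^2\le(\omega+1)^2+1$. ∎

### D.3 Proof of Theorem 1

Take the extraction map that Lemma 7 assigns to $J=K^2/(1+3^{-n})$. This is allowed by (6).

**Different particles are nearly orthogonal.** We may take the readout to be block diagonal in the classical register. Let $A$ be Hermitian and block diagonal in the same way. Bounding the operator norm by the Hilbert–Schmidt norm in each block gives
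$$\|A_1A_2\|^2\le\max_{\rm blocks}\operatorname{Tr}(A_1^2A_2^2)\le2^q\|\operatorname{Tr}_{\mathcal K}A^2\|^2 .$$
Fix $r\ge2$ with $1+3\cdot9^{-r}\le2^{\gamma/4}$. By (6),
$$\|K_1K_2\|\le2\cdot2^{-\gamma n/2},\qquad\|\tilde\Pi_1^r\tilde\Pi_2^r\|\le2\cdot2^{-\gamma n/4}.$$
Cordes' inequality states that $\|A^tB^t\|\le\|AB\|^t$ for $A,B\succeq0$ and $0\le t\le1$ [Bha97, Theorem IX.2.1]. With $c=\gamma/(20r)$, we obtain
$$\|K_1K_2\|,\ \|\tilde\Pi_1\tilde\Pi_2\|\le2\cdot2^{-5cn}. \tag{9}$$

**An inequality on Fock space.** Increase $m$ to $\lfloor2^{cn}\rfloor$, and set $p=m^2$ and $N=2p$. On at most $N$ particles, summing (9) over pairs gives, in operator norm,
$$S(\tilde\Pi)^2=S(\tilde\Pi^2)+O(1/m),\qquad S(K)^2=S(K^2)+O(1/m).$$
For $A=\tilde\Pi$ and $A=K^2$, the same estimate gives $S(A)^2\preceq S(A)+O(1/m)$. Both operators $S(A)$ therefore have spectrum in $[0,1+O(1/m)]$.

Take expectations in any unit vector, and put $s=\langle S(\tilde\Pi)\rangle$. By (5),
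$$\langle S(K)\rangle\ge\tfrac12\big(3\langle S(\tilde\Pi)^2\rangle-s\big)-O(1/m)\ge\tfrac12(3s^2-s)-O(1/m).$$
Consequently
$$\langle S(K^2)\rangle\ge\langle S(K)\rangle^2-O(1/m)\ge\varphi(s)-O(1/m). \tag{10}$$

Let $G(g)=g^\dagger(J_0^{\mathsf T}+J_1)g$. Equation (6) with $r=1$ gives $\|\Pi\|_{\rm col}^2\le2(2/3)^n$. Lemmas 7 and 8 now yield
$$[W_\Pi]_N=S(\tilde\Pi)+O(1/m),\qquad[G]_N=S(K^2)+O(1/m).$$

**Passing to individual targets.** Let $h(t)=h_1t-h_0$ be a tangent to $\varphi$ at a point of $[1/3,1]$. Then $0\le h_1\le5$ and $0\le h_0\le4$. Define the quadratic polynomial
$$X(g)=h(W_\Pi(g))-G(g)+5I.$$
By (10) and the spectral bounds above, $[X]_N$ has spectrum in $[-O(1/m),\,5+O(1/m)]$.

By (4) and Markov's inequality, except with probability $2^{-m}$,
$$\|X(g)\|\le2^{m/p}(5+O(1/m))=5+O(1/m).$$
On this event $h(W_\Pi(g))\preceq G(g)+O(1/m)$.

Take a union bound over $m$ equally spaced tangent points, including both endpoints. Using (8), divide each inequality by $\|g\|^2/d$. This replaces $g$ by $\sqrt d\psi$ at an additive cost $O(d^{-1/4})$. Thus
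$$h(\mathrm{XEB}(\rho))\le F(\rho)+O(1/m)$$
for every $\rho$ and each chosen tangent. The maximum of these tangents is within $O(1/m)$ of $\varphi$ on the whole real line. This proves (1).

**The protocol.** For the ideal readout, apply Proposition 11 with $m=n$, then Lemma 13 and Proposition 10. States of fidelity at least $1-\epsilon/20$ give
$$\hat\omega\ge1-\epsilon/20-\epsilon/40-2^{-\Omega(n)}\ge1-\epsilon/10$$
with probability at least $1-\delta$.

For the untrusted readout, certification implies $\bar s\ge1-\epsilon/8$, outside an event of probability $\delta$. Since (1) holds for every $\rho_t$, the average of $F$ is then at least $1-5\epsilon/8-2^{-\Omega(n)}\ge1-\epsilon$. ∎

### D.4 Proof of Theorem 2

Let $t$ be the qubit state with Bloch vector $(1,1,1)/\sqrt3$. On the first $k$ qubits, let $P$ project onto the strings in the basis $\{t,t^\perp\}$ with at most $k/4$ factors $t^\perp$.

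For $\vartheta\in\{X,Y,Z\}^k$, let $u_\vartheta$ be the product of the $+1$ eigenvectors. Each factor has squared overlap $(1-1/\sqrt3)/2<1/4$ with $t^\perp$. Hence $a_k=\|Pu_\vartheta\|^2$ does not depend on $\vartheta$ and tends to $1$. Write
$$u_\vartheta=\sqrt{a_k}\,w_\vartheta+\sqrt{1-a_k}\,w_\vartheta',$$
with unit vectors $w_\vartheta$ in the range of $P$ and $w'_\vartheta$ in its kernel.

The device stores the normalized vector $(\langle w_\vartheta|\otimes I)\psi$ for every $\vartheta$, using at most $3^kn$ qubits. It answers $+1$ on the first $k$ positions and correctly measures the matching register for the others.

Put $D=2^{n-k}$. The stored state is Haar random and independent of its norm before normalization. Its expected collision probability is $2/(D+1)$. Given $(\langle w_\vartheta|\otimes I)\psi$, the vector $(\langle w'_\vartheta|\otimes I)\psi$ is isotropic with mean zero. Both vectors have expected squared norm $D/d$. Therefore
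$$\mathbb E_\psi\mathrm{XEB}=a_k\frac{2D}{D+1}+(1-a_k)-1=a_k\frac{D-1}{D+1}.$$

For any extraction map, $F=\langle\psi|\tau|\psi\rangle$, where the density matrix $\tau=\mathcal E_0(\rho)+\mathcal E_1(\rho)^{\mathsf T}$ depends only on $P\psi$. For large $k$,
$$\|\mathbb E[\psi\psi^\dagger\mid P\psi]\|\le\|P\psi\|^2+2/d.$$
Hoeffding's inequality gives $\mathbb E\|P\psi\|^2\le e^{-k/8}$, so $\mathbb E_\psi F\le e^{-k/8}+2/d$. Choose $k$ to be a sufficiently large constant. ∎

## E Scrambling measurements

Fix a $\kappa$-scrambling ensemble. Write $M_v=M_x^\theta$, so that $\mathbb E_\theta\sum_x=d\,\mathbb E_v$, and put $\mu_Q=d\,\nu(Q)$. Since $\nu(I)=1/d$, we have $\kappa\ge1/d$.

### E.1 Consequences of scrambling

Pauli invariance makes the functions $v\mapsto\langle v|Q|v\rangle$ orthogonal, with squared norms $\mu_Q$. Expanding $\langle v|Q|v\rangle^2=\operatorname{Tr}(vv^\dagger Qvv^\dagger Q)$ in Pauli operators gives $\mu_Q=\sum_P\nu(P)(-1)^{[P,Q]}$. Also, the uniform average of $Q\otimes Q$ is $\mathrm{SWAP}/d$. Hence
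$$\mu_Q\le\kappa\quad(Q\ne I),\qquad\|\mathbb E\,vv^\dagger\otimes vv^\dagger\|=\frac1d\Big\|\sum_Q\nu(Q)Q\otimes Q\Big\|\le\frac{2\kappa}d. \tag{11}$$

**Lemma 14.** *There are Hermitian $A_Q$ with $\Pi=\sum_Q\nu(Q)Q\otimes A_Q$ and $\sum_Q\nu(Q)A_Q^2\preceq I$. Moreover, $\|\Pi\|_{\rm col}^2\le2\kappa$.*

*Proof.* Set $A_Q=(d/\mu_Q)\,\mathbb E[\langle v|Q|v\rangle M_v]$, with $A_Q=0$ when $\mu_Q=0$. Expanding $vv^\dagger$ gives the formula for $\Pi$. Bessel's inequality gives
$$\sum_Q\nu(Q)A_Q^2\preceq d\,\mathbb EM_v^2\preceq I.$$
Finally, $\operatorname{Tr}_1\Pi^2=\sum_Q\mu_Q\nu(Q)A_Q^2\preceq(1/d+\kappa)I$, by (11) and $A_I=I$. ∎

Let $\mathcal R$ be any finite-dimensional reference system.

**Lemma 15 (Monogamy).** *Let $0\preceq Y\preceq I$ act on $\mathcal K\otimes\mathcal R$, with $\operatorname{Tr}_{\mathcal K}Y\preceq\beta dI$. Then*
$$\|Y^{1/2}\tilde\Pi Y^{1/2}\|\le\sqrt{2\beta+\kappa}.$$

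*Proof.* The operators $A_Q$ commute with $Y$, so
$$Y^{1/2}\tilde\Pi=\sum_Q\big(\sqrt{\nu(Q)}A_Q\big)\big(\sqrt{\nu(Q)}Y^{1/2}\tilde Q\big).$$
Operator Cauchy–Schwarz and Lemma 14 give $\|Y^{1/2}\tilde\Pi\|^2\le\|\sum_Q\nu(Q)\tilde QY\tilde Q\|$.

Replacing $\nu$ by the uniform distribution changes this norm by at most $\kappa$. In terms of the blocks of $\mathcal K$, we have $Y\preceq2(Y^{00}\oplus Y^{11})$. The uniform twirl sends each $Y^{aa}$ to $I\otimes\operatorname{Tr}_1Y^{aa}/d\preceq\beta I$. ∎

Define an isometry $\iota_v:\mathbb C^2\to\mathcal K$ by $|0\rangle\mapsto\bar v\oplus0$ and $|1\rangle\mapsto0\oplus v$. For each $\theta$, the ranges of these isometries are orthogonal and span $\mathcal K$. Moreover, $\tilde\Pi^\theta=\sum_x\iota_v\iota_v^\dagger\otimes M_v$.

**Lemma 16 (Fluctuations).** *For Hermitian $Z$ on $\mathcal K\otimes\mathcal R$, let*
$$D_v=\iota_v^\dagger Z\iota_v-d^{-1}(\operatorname{Tr}_1Z^{00}\oplus\operatorname{Tr}_1Z^{11}).$$
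*Then $\mathbb E\operatorname{Tr}_{\mathbb C^2}D_v^2\preceq(2\kappa/d)\operatorname{Tr}_{\mathcal K}Z^2$.*

*Proof.* It suffices to show, for all $a,b\in\{0,1\}$, that
$$\mathbb E\,(D_v^{ab})^\dagger D_v^{ab}\preceq\frac{2\kappa}d\operatorname{Tr}_1\big[(Z^{ab})^\dagger Z^{ab}\big].$$

For $a=b$, expand $Z^{aa}=\sum_QQ\otimes z_Q$. By orthogonality, the left side is $\sum_{Q\ne I}\mu_Qz_Q^2$. Now use (11) and $\sum_Qz_Q^2=\operatorname{Tr}_1(Z^{aa})^2/d$.

For $a\ne b$, the entry is $\sum_{ij}v_iv_jZ^{01}_{ij}$ or $\sum_{ij}\bar v_i\bar v_jZ^{10}_{ij}$. By (11), the Gram matrix of the random coefficients has norm at most $2\kappa/d$. ∎

### E.2 From prediction to entanglement

**Proposition 17.** *For every readout there is $J=J_0\oplus J_1\succeq0$ with $\operatorname{Tr}_{\mathcal K}J=I/d$ and*
$$\tilde\Pi\preceq J+5\kappa^{1/12}I.$$

*Proof.* For a density matrix $\zeta$ on $\mathcal K\otimes\mathcal H$, semidefinite duality [KRS09] gives
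$$\max\{\operatorname{Tr}\zeta J:J\succeq0,\ \operatorname{Tr}_{\mathcal K}J=I/d\}=\inf\{\operatorname{Tr}\sigma:\sigma\succ0,\ \zeta\preceq d\,I\otimes\sigma\}.$$
We will show that every feasible $\sigma$ satisfies
$$\sqrt{\operatorname{Tr}\zeta\tilde\Pi}\le\sqrt{\operatorname{Tr}\sigma}+\tfrac52\kappa^{1/12}. \tag{12}$$
Since $\operatorname{Tr}\zeta\tilde\Pi\le1$, this implies $\operatorname{Tr}\zeta\tilde\Pi\le\operatorname{Tr}\sigma+5\kappa^{1/12}$. The minimax theorem then supplies one $J$ that works for all $\zeta$. Deleting its off-diagonal blocks preserves the conclusion, because $\tilde\Pi$ is block diagonal.

**Moving to the reference system.** Let $\xi\in\mathcal K\otimes\mathcal H\otimes\mathcal R$ purify $\zeta$. Put $\xi'=\sigma^{-1/2}\xi$ and $Z=\operatorname{Tr}_{\mathcal H}\xi'\xi'^\dagger$.

The marginals of $\xi'$ on $\mathcal R$ and on $\mathcal K\otimes\mathcal H$ have the same nonzero eigenvalues. Hence $\operatorname{Tr}_{\mathcal K}Z\preceq dI$.

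Take a Schmidt decomposition $\xi'=\sum_k\sqrt{z_k}\,e_k\otimes f_k$ with $f_k\in\mathcal H$, and set $\chi=\sum_ke_k\otimes\sigma^{1/2}f_k$. Then
$$\xi=Z^{1/2}\chi,\qquad\|\chi\|^2\le\operatorname{Tr}\sigma .$$

**Splitting the state.** Let $L=\kappa^{-1/3}$. Let $P$ project onto the eigenvalues of $Z$ above $L$, and put $Z'=(I-P)Z$. Define $D_v$ from $Z'$ as in Lemma 16, and set
$$c_v=(I+|D_v|)^{-1/2},\qquad C_\theta=\sum_x\iota_vc_v\iota_v^\dagger .$$
Since $\iota_v^\dagger Z'\iota_v\preceq I+|D_v|$, we have
$$\|Z'^{1/2}\iota_vc_v\|\le1. \tag{13}$$
For every $\theta$,
$$\xi=P\xi+(I-C_\theta)(I-P)\xi+C_\theta Z'^{1/2}\chi .$$
We bound the three terms in the seminorm $(\mathbb E_\theta\langle y_\theta|\tilde\Pi^\theta|y_\theta\rangle)^{1/2}$ on families of vectors $y_\theta$. Its value on $\xi$ is the left side of (12).

**First term.** We have $\operatorname{Tr}_{\mathcal K}P\preceq(d/L)I$. By Lemma 15, the seminorm is at most
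$$(2/L+\kappa)^{1/4}\le3^{1/4}\kappa^{1/12}.$$

**Second term.** Its seminorm is at most $\|\Gamma\|^{1/2}$, where
$$\Gamma=\mathbb E_\theta\sum_x\iota_v(I-c_v)^2\iota_v^\dagger\otimes M_v.$$
Let $Y$ be the same expression with each $M_v$ replaced by $I$. Then $\Gamma\preceq\tilde\Pi$ and $\Gamma\preceq Y\preceq I$. Therefore
$$\|\Gamma\|^2\le\|\Gamma^{1/2}\tilde\Pi\Gamma^{1/2}\|=\|\tilde\Pi^{1/2}\Gamma\tilde\Pi^{1/2}\|\le\|\tilde\Pi^{1/2}Y\tilde\Pi^{1/2}\|=\|Y^{1/2}\tilde\Pi Y^{1/2}\|.$$
We have $(I-c_v)^2\preceq D_v^2/4$ and $Z'^2\preceq LZ$. Lemma 16 thus gives $\operatorname{Tr}_{\mathcal K}Y\preceq\kappa LdI$. By Lemma 15, the seminorm is at most
$$(2\kappa L+\kappa)^{1/8}\le3^{1/8}\kappa^{1/12}.$$

**Third term.** By (13),
$$Z'^{1/2}C_\theta\tilde\Pi^\theta C_\theta Z'^{1/2}=\sum_xZ'^{1/2}\iota_vc_v^2\iota_v^\dagger Z'^{1/2}\otimes M_v\preceq\sum_xI\otimes M_v=I.$$
Its seminorm is at most $\|\chi\|\le\sqrt{\operatorname{Tr}\sigma}$.

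Since $3^{1/4}+3^{1/8}<5/2$, the triangle inequality proves (12). ∎

### E.3 Proof of Theorem 3

Take $J$ from Proposition 17 and its extraction map from Lemma 7. Set
$$R=\Pi-J_0^{\mathsf T}-J_1,\qquad\eta=6\kappa^{1/12}.$$
The two blocks of Proposition 17, together with $\|J_a^{\mathsf T}\|\le1/d\le\kappa$, give $R\preceq\eta I$ and $R^{\mathsf T}\preceq\eta I$. Lemmas 7 and 14 give $\|R\|_{\rm col}\le\sqrt{2\kappa}+2d^{-1/2}\le\eta$.

Since $\operatorname{Tr}_1R=(1-1/d)I$, Lemma 9(b) shows that, with probability at least $1-2^{-m}$,
$$\mathrm{XEB}(\rho)-F(\rho)\le\operatorname{Tr}[\rho\,W_R(\sqrt d\psi)]\le480\,m\kappa^{1/12}$$
for all $\rho$ at once. ∎

## F Proofs of the applications

### F.1 Proof of Corollary 4

**The bases.** The requested measurement first applies $|x\rangle\mapsto|Gx\rangle$, for a uniformly random invertible matrix $G$ over $\mathbb F_2$. It then measures $\ell$ fixed qubits in a random Clifford basis and the others in the $Z$ basis. Each basis vector has at most $2^\ell$ nonzero entries, so the score needs at most $2^\ell$ computational-basis amplitudes.

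For stabilizer bases, Pauli invariance holds because Pauli operators permute the basis projectors. The distribution $\nu$ is the law of a uniform element $X^aZ^b$ of the random stabilizer group, ignoring signs.

On the $\ell$ selected qubits, this element is within $\ell_1$ distance $2\cdot2^{-\ell}$ of uniform. Replace it there by a uniform element. Then $b$ is uniform on $\mathbb F_2^n$ and independent of $a$, while $a=0$ with probability $2^{-\ell}$. Conjugation by the random linear map makes each nonzero $a$ uniform among nonzero vectors, and leaves $b$ uniform and independent. The total distance from uniform is therefore at most $4\cdot2^{-\ell}$.

Choose the least $\ell$ with $4\cdot2^{-\ell}\le(\epsilon/(500m))^{12}$. The hypothesis on $m$ ensures $\ell\le n$. We obtain $\Delta\le\epsilon$ and $2^\ell=O((m/\epsilon)^{12})$.

**The targets.** Identify $\{0,1\}^n$ with $\mathbb F_{2^n}$, and let $f(x)=\operatorname{tr}\sum_{k<4m}c_kx^k$. Here the $c_k$ are uniform and $\operatorname{tr}$ is the field trace. The bits $f(x)$ are uniform, $4m$-wise independent, and efficiently computable. An honest device starts from $|+\rangle^{\otimes n}$ and applies the phase $(-1)^{\operatorname{tr}(c_kx^k)}$ as each $c_k$ arrives.

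**The number of rounds.** Put $D=2^\ell$ and fix $G$. Let $\psi_z$ and $\rho_z$ be the unnormalized states of the selected qubits when the others give outcome $z$. For a phase state, $\|\psi_z\|^2=D/d$.

A uniform stabilizer state $u$ has the same third moments as a Haar state [KG15]. The ideal readout therefore satisfies
$$\mathbb E(\omega+1)^2=\sum_zDd^2\,\mathbb E_u\langle u|\rho_z|u\rangle|\langle u|\psi_z\rangle|^4\le\sum_z\frac{6d^2}{D^2}\|\psi_z\|^4\operatorname{Tr}\rho_z=6.$$
Hence $\mathbb E\,\omega^2\le7$. Apply Proposition 10 with $\alpha=\epsilon$. Soundness follows from Theorem 3. Completeness follows from Proposition 11 and Lemma 14, since $161m\sqrt{2\kappa}\le\Delta$. ∎

### F.2 Proof of Corollary 5

We use the following result of [CHH+24]. For $t$ up to a constant multiple of $2^{2n/5}$, random brickwork circuits of depth $O((nt+\log(1/\varepsilon))\,\mathrm{polylog}\,t)$ form unitary $t$-designs with multiplicative error $\varepsilon$. In particular, the $t$-th moment of their output states is within $O(\varepsilon)$ of Haar in trace norm.

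Taking $t=2m$ and $\varepsilon$ a small multiple of $d^{-2m}$ makes $U_1|0^n\rangle$ an $m$-generic target.

Taking $t=2$, depth $O(n)$ puts the second moment of $v=U_2^\dagger|x\rangle$ within $d^{-2}$ of Haar. Thus $|\mu_Q-1/(d+1)|\le d^{-2}$ for $Q\ne I$, and we may take $\kappa=3/d$. Choose the first layer of $U_2$ to cover all qubits, which gives Pauli invariance. Theorem 3 applies with $\Delta=O(m2^{-n/12})=2^{-\Omega(n)}$. ∎

### F.3 Proof of Corollary 6

By linearity, it suffices to treat $\rho=|z\rangle\langle z|\otimes\rho'$, where $z$ is the classical content. Define
$$\tau=\mathcal E_0(\rho)+\mathcal E_1(\rho)^{\mathsf T},\qquad A_z=\mathcal E_0(|z\rangle\langle z|\otimes I)+\mathcal E_1(|z\rangle\langle z|\otimes I)^{\mathsf T}.$$
Then $F=\langle\psi|\tau|\psi\rangle$, with $\tau\preceq I$, $\tau\preceq A_z$, and $\operatorname{Tr}A_z=2^q$.

Let $L=d^{1/4}$. Obtain $X_z$ by capping the eigenvalues of $A_z$ at $L$, and let $P$ project onto the eigenvalues that were capped. The triangle and Cauchy–Schwarz inequalities give
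$$F\le\big(\|P\psi\|+\|A_z^{1/2}(I-P)\psi\|\big)^2\le(1+1/L)\langle\psi|X_z|\psi\rangle .$$

Apply Lemma 9(a) to $R=d^{-1}\sum_zX_z\otimes|z\rangle\langle z|$, for which $\|R\|_*\le L/\sqrt d$. Except with probability $2^{-m}$, every $z$ satisfies
$$\langle\psi|X_z|\psi\rangle\le2^{q-n}+26md^{-1/4}.$$
Thus $F\le2^{q-n}+53md^{-1/4}\le2^{q-n}+\Delta$. Combining this with (2) proves the corollary. ∎
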